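# A Sharp Bandwidth Threshold for Total Variation Consistency of Quantile Martingale Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantile martingale posterior (QMP) of Fong and Yiu is built from a recursive quantile estimate, smoothed by Gaussian copulas with correlations $\rho_i=(1-ci^{-k})^{1/2}$. Its known frequentist guarantees concern quantiles, and leave open whether it learns the density. We show that, with fixed hyperparameters and no covariates, the answer changes at $k=2$. For $0<k<2$ and a Lipschitz initial guess, the QMP is consistent in total variation at every density that is locally Hölder on an open set of full probability. No tail condition is needed. For $k\ge2$, it is inconsistent in total variation at every density, whichever quantile function starts the resampling. This follows from a lower bound of order $\min\{1,n^{-(2-k)/4}\}$ on the contraction rate. For $k>2$, suppose that the density is continuous on an open set of full probability, and that resampling starts from the truth or from estimates converging to it in total variation. The total variation error of a posterior draw then tends to exactly $1/e$. The threshold $k=2$ is also sharp for Sobolev regularity of the draws before rearrangement.

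## 1 Introduction

A nonparametric posterior can locate every quantile correctly while its draws stay far from the true density. For this reason, consistency in total variation, or equivalently in Hellinger distance, is a standard benchmark in Bayesian nonparametrics (Barron et al., 1999). The issue is especially natural for models specified through quantile functions, such as the quantile pyramids of Hjort and Walker (2009), because their densities are only implicit.

Martingale posteriors (Fong et al., 2023) have no prior or likelihood, so the usual consistency theory does not apply. Fong and Yiu (2024) introduced the quantile martingale posterior (QMP) and analysed it by stochastic approximation. Their results depend on an exponent $k$, which determines how quickly the smoothing is removed. For $k<1$, they prove that draws lie in the Sobolev space $H^1$, and that the posterior is consistent in Wasserstein-2 distance when the true quantile function is Lipschitz. For $k>4$ and a large enough learning rate, they obtain a nearly parametric Wasserstein rate. They leave open whether a draw has a density at all.

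Later work on the QMP concerns concentration and calibration of quantile functionals (Frazier and Wang, 2026; Wang et al., 2026), and a Bernstein–von Mises theorem for a modified regression sampler (Le, 2026). Density-level consistency is known for the point estimate of a different copula recursion, which updates a density directly (Hahn et al., 2018; Fong et al., 2023). We know of no earlier total variation result for the QMP, positive or negative.

### 1.1 Our contribution

We determine for which bandwidths the consistency of the QMP can be strengthened to total variation.

First, it can be for every $k<2$, for densities that are locally Hölder on an open set of full probability. This covers Gaussian, Cauchy and exponential data, all of which the Lipschitz quantile assumption excludes. The main obstacle is that the estimate is rearranged after every observation, and rearrangement creates corners. We show that these repeated rearrangements cannot build up oscillation in the derivative below the scale of the current bandwidth.

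Second, it cannot be for any $k\ge2$, at any density. We prove a lower bound that holds uniformly over the starting quantile function, so a better initial estimator does not help. In particular, total variation consistency fails throughout the range $k>4$ of the Wasserstein rate theorem.

Third, we compute the error for $k>2$ when the starting estimate is accurate and the density is continuous on an open set of full probability. The limit is $1/e$, whatever the density and the hyperparameters. The constant comes from the local time of a Lévy process that describes a draw at scale $1/n$.

Finally, we extend the Sobolev theorem of Fong and Yiu from $k<1$ to the optimal range $k<2$, and show that draws have densities in that range.

Section 2 recalls the QMP. Section 3 states the results with proof outlines. Section 4 gives their consequences for the bandwidth, and Section 5 lists what remains open. Complete proofs are in the Appendix.

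## 2 Quantile martingale posteriors

Let $Y_1,Y_2,\dots$ be i.i.d. from a distribution $P^*$ on $\mathbb R$ with quantile function $Q^*$. We use one symbol for a distribution and its distribution function, and put $d_{TV}(P,P')=\sup_B|P(B)-P'(B)|$.

The *law* of a function $f$ on $(0,1)$ is the distribution of $f(U)$ for uniform $U$. The quantile function of this law is the increasing rearrangement $f^\dagger$. With $z_u=\Phi^{-1}(u)$, let

$$H_\rho(u,v)=\Phi\Big(\frac{z_u-\rho z_v}{\sqrt{1-\rho^2}}\Big),\qquad c_\rho(u,v)=\partial_uH_\rho(u,v).$$

At the endpoints in $v$ we use the limits $H_\rho(\cdot,0)=1$ and $H_\rho(\cdot,1)=0$. The following assumption is in force throughout.

**Assumption 1 (Learning rate and bandwidth).** We have $\alpha_i=a/(i+1)$ and $\rho_i=\sqrt{1-ci^{-k}}$, for fixed $a>0$, $0<c<1$ and $k>0$.

We call $h_i=\sqrt{1-\rho_i^2}=\sqrt c\,i^{-k/2}$ the bandwidth.

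### 2.1 Initial estimate

Starting from a function $Q_0$, Algorithm 3 of Fong and Yiu (2024) computes

$$V_i=P_{i-1}(Y_i),\qquad Q_i(u)=Q_{i-1}^\dagger(u)+\alpha_i\{u-H_{\rho_i}(u,V_i)\},\tag{1}$$

where $P_i$ is the law of $Q_i$. Its output is $Q_n^\dagger$.

### 2.2 Predictive resampling

Let $U_1,U_2,\dots$ be i.i.d. uniform and independent of the data. Started at time $n$ from a function $A$, their Algorithm 4 has the limit

$$Q_{n\infty}=A+S_n,\qquad S_n(u)=\sum_{i>n}\alpha_i\{u-H_{\rho_i}(u,U_i)\}.\tag{2}$$

The series converges uniformly a.s. for every $k$, by Lemma A3. We write $P_{n\infty}$ for the law of $Q_{n\infty}$, and $\Pi_n$ for probability over the $U_i$ with $A$ held fixed. The QMP takes $A=Q_n^\dagger$. Our negative results allow other choices.

## 3 Theory

### 3.1 Predictive asymptotics

We first fix $n$ and examine a single draw.

**Theorem 1.** *Let $n\ge1$ and $A\in H^1((0,1))$.*

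1. *If $k<2$, the series in (2) converges in $H^1((0,1))$ a.s., and $P_{n\infty}$ has a Lebesgue density a.s.*
2. *If $k\ge2$, then a.s. the set where $Q_{n\infty}$ has a finite derivative is Lebesgue null.*

*Proof outline.* The expected squared Sobolev norm of the $i$th term has order $\alpha_i^2/h_i^2$, which explains the earlier condition $k<1$. This expectation is dominated by values of $U_i$ so extreme that they occur only finitely often. Removing them leaves $\alpha_i^2/h_i$, up to a logarithm. For $k\ge2$, normalized second differences have uniformly bounded densities, so they cannot tend to zero. ∎

Part 2 concerns the function before rearrangement, and by itself says little about $P_{n\infty}$. We will see that rearrangement does not undo the damage.

### 3.2 Frequentist asymptotics

#### 3.2.1 Posterior consistency

**Assumption 2 (Continuous density).** $P^*$ has a density $p^*$ that is positive and continuous on an open set $O$ with $P^*(O)=1$.

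**Assumption 3 (Hölder density and initial guess).** Assumption 2 holds, $p^*$ is locally Hölder on $O$, and $Q_0$ is a fixed Lipschitz function on $[0,1]$.

These assumptions allow arbitrary tails, gaps in the support, and isolated jumps or poles of the density.

**Theorem 2.** *Let $k<2$ and suppose Assumption 3 holds. Then, a.s. $[P^*]$, the estimate (1) satisfies $d_{TV}(P_n,P^*)\to0$, and the QMP started from $A=Q_n^\dagger$ satisfies*

$$\Pi_n\big(d_{TV}(P_{n\infty},P^*)>\varepsilon\big)\to0\qquad\text{for every }\varepsilon>0.$$

*Proof outline.* We prove local $L^1$ convergence of the derivative of $Q_n^\dagger$. A weighted Sobolev energy is an almost supermartingale, but its drift only detects errors at scale $h_n$ or larger.

To exclude finer oscillations, we use the structure of rearrangement. It changes the function only on certain intervals, which we call folds, and leaves a nearly zero slope there. The derivative is therefore close to a function obtained by alternately adding copula bumps and flattening on intervals. Flattening does not increase variation, so this function has variation $O(1/h_n)$. ∎

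#### 3.2.2 Posterior contraction rate

Define

$$\varepsilon_n=\min\{1,(nh_n)^{-1/2}\}\asymp\min\{1,n^{-(2-k)/4}\}.$$

**Theorem 3.** *Let $k>0$ and let $P^*$ have any Lebesgue density. For every $\eta>0$ there are $b>0$ and $n_0$ such that*

$$\Pi_n\big(d_{TV}(P_{n\infty},P^*)\le b\,\varepsilon_n\big)\le\eta$$

*for all $n\ge n_0$ and all nondecreasing $A:(0,1)\to\mathbb R$.*

*Proof outline.* If $P_{n\infty}$ is close to a fixed distribution with a density, then sorting $Q_{n\infty}$ moves most levels by only $O(1/n)$. Over a window whose length $\delta$ is a large multiple of $\max\{h_n,1/n\}$, resampling adds noise of size $\sqrt{\delta/n}$. Sorting cannot remove noise this large, and its relative size is of order $\varepsilon_n$. ∎

The order $\varepsilon_n$ cannot be increased in this statement. It is attained when $P^*$ is uniform and $A=Q^*$, as shown at the end of Section B.3.

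Since $\varepsilon_n=1$ for $k\ge2$, Theorems 2 and 3 give the threshold.

**Corollary 1.** *Under Assumption 3, the QMP is consistent in total variation if and only if $k<2$. For $k\ge2$, consistency fails at every density and along every data sequence.*

#### 3.2.3 The limiting error

**Theorem 4.** *Let $k>2$ and suppose Assumption 2 holds. Let $A_n$ be quantile functions whose laws converge to $P^*$ in total variation. Then resampling from $A=A_n$ gives*

$$\Pi_n\big(|d_{TV}(P_{n\infty},P^*)-e^{-1}|>\varepsilon\big)\to0\qquad\text{for every }\varepsilon>0.$$

*Proof outline.* Magnify a draw by the factor $n$ around a typical level $u$. The limit is a Lévy process with mean $Q^{*\prime}(u)$, no positive jumps and unbounded variation. The density of the draw corresponds to the local time of this process.

After division by the true density, the local times to the left and right of $u$ are independent standard exponentials. The likelihood ratio at a point sampled from the draw is thus asymptotically a $\mathrm{Gamma}(2,1)$ variable $\Gamma$, and $\mathbb E(1-1/\Gamma)_+=1/e$. To make this rigorous, we first smooth the draw at scale $r/n$. A separate estimate shows that the smoothing is negligible in total variation as $r\to0$. ∎

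Theorem 4 applies to the oracle choice $A_n=Q^*$. Under Assumption 3, it also applies a.s. to the estimate (1) fitted with a separate exponent below 2. We do not claim that it applies when (1) is itself run with $k>2$. That case is covered by Theorem 3.

## 4 Bandwidth sequence

The condition $k<2$ is equivalent to $nh_n\to\infty$, the classical variance condition for $L^1$ consistency of kernel density estimates (Devroye, 1983). For the QMP, Theorem 3 shows that the resampling step alone forces this condition.

Theorem 3 also limits rates below the threshold. With the default $k=1/2$ of Fong and Yiu, the total variation rate is never faster than $n^{-3/8}$, however smooth the density is. The usual rate $n^{-s/(2s+1)}$ for an $s$-smooth density requires $k\le2/(2s+1)$.

## 5 Discussion and extensions

Theorem 2 complements the Wasserstein theorem of Fong and Yiu, and neither contains the other. We do not know whether Theorem 2 holds at every density, or for which truths the recursion (1) attains the rate $\varepsilon_n$. At $k=2$ we prove inconsistency but do not identify the limiting error. Data-dependent hyperparameters and quantile regression are not covered.

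## Appendix A Prerequisite theory

The positive constants $C$ and $\kappa$ may change between occurrences and never depend on $n$. We write $|B|$ for Lebesgue measure, $|f|_{BV}$ for the variation of a function, and $\|\mu\|$ for the variation norm of a signed measure. We use four standard results.

- **Area formula.** If $f$ is absolutely continuous and $g\ge0$ is Borel, then $\int g|f'|=\int\sum_{v:f(v)=y}g(v)\,dy$.
- **Rearrangement.** The map $f\mapsto f^\dagger$ preserves Lipschitz continuity and contracts the supremum distance. For bounded $f$, bounded nondecreasing $B$ and convex $\Psi$, we have $\int\Psi(f^\dagger-B)\le\int\Psi(f-B)$ (Lorentz, 1953).
- **Almost supermartingales.** Let $L_n,D_n\ge0$ be adapted, with $\mathbb E[L_n\mid\mathcal F_{n-1}]\le L_{n-1}-D_{n-1}+b_n$ for summable constants $b_n\ge0$. Then a.s. $L_n$ converges to a finite limit and $\sum D_n<\infty$ (Robbins and Siegmund, 1971).
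- **Maximal inequality.** For a finite measure $\mu$ on $\mathbb R$, the set of $y$ with $\mu([y-r,y+r])>Mr$ for some $r>0$ has measure at most $6\|\mu\|/M$.

### A.1 Bivariate normal copula

Let $h=\sqrt{1-\rho^2}$. The density $c_\rho(u,v)=\phi((z_u-\rho z_v)/h)/(h\phi(z_u))$ is symmetric and is unimodal in each variable. It satisfies

$$c_\rho(u,v)\le h^{-1}e^{z_u^2/2}.\tag{3}$$

The operator $K_\rho f(u)=\int_0^1c_\rho(u,v)f(v)\,dv$ preserves integrals and is a contraction on $L^1$ and $L^2$.

**Lemma A1.** *With an absolute constant $C$,*

$$\sup_{v\in[0,1]}\int_0^1|H_\rho(u,v)-1(v\le u)|\,du\le Ch,\qquad \sup_u\int_0^1|H_\rho(u,v)-1(v\le u)|\,dv\le Ch.\tag{4}$$

*The first bound says that $\int c_\rho(u,v)|u-v|\,du\le Ch$. Moreover, for $0<\theta<1/2$,*

$$\|f-K_\rho f\|_1\le Ch|f|_{BV},\qquad \|K_{\rho^\theta}f\|_2\le\langle f,K_\rho f\rangle^\theta\|f\|_2^{1-2\theta}.\tag{5}$$

*Proof.* The first integral equals $\mathbb E|\Phi(\rho z_v+hZ)-\Phi(z_v)|$ for standard normal $Z$. This is at most $C(h+1-\rho)\le Ch$ if $\rho\ge1/2$, and the other case is trivial.

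The second integral is the probability that $z_u$ lies between standard normals $Z_1,Z_2$ with correlation $\rho$. Their average has density at most 1 and is independent of their difference. The probability is thus at most $\mathbb E|Z_1-Z_2|\le\sqrt2h$.

This proves the first bound in (5) for $f=1_{(0,u]}$, and integration against $df$ gives the general case. By Mehler's formula, $K_\rho$ has eigenvalues $\rho^j$, $j\ge0$, in an orthonormal basis that does not depend on $\rho$. Hence $\langle f,K_\rho f\rangle\ge0$, and Hölder's inequality gives the last bound. ∎

### A.2 Rearrangement and folds

Let $f$ be Lipschitz on $[0,1]$. Call $u$ *folded* if $(v-u)(f(v)-f(u))<0$ for some $v$. The folded points form a relatively open set, whose components we call *folds*.

The next lemma localizes the classical level-set formula for the derivative of a rearrangement (Duff, 1967; Chernozhukov et al., 2010).

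**Lemma A2.** *Put $g=(f^\dagger)'$. Outside the folds, $g=f'$ a.e. On each fold $J$:*

1. *$g\le\operatorname{ess\,sup}_J(f')_-$ a.e., and $\int_Jg^p\le\int_J(f')_-^p$ for $p=1,2$;*
2. *$\int_J|g-f'|\le4\int_J(f')_-$;*
3. *if $\bar J\subset(0,1)$, then $\int_J(\mu-g)_+\le\int_J(\mu-f')_+$ for every $\mu>0$.*

*Proof.* If $u$ is not folded, then $f\le f(u)$ to its left and $f\ge f(u)$ to its right. Rearrangement therefore acts separately on the two sides, and $f^\dagger(u)=f(u)$. This gives the first claim. It also shows that $f$ and $f^\dagger$ are equimeasurable on $\bar J=[s,t]$.

Let $f(\bar J)=[y_0,y_1]$. Every $y\in(y_0,y_1)$ is crossed downwards in $\bar J$. Otherwise, all points of $\bar J$ with $f<y$ would precede all those with $f>y$. Then $\sup\{v\in\bar J:f(v)<y\}$ would be a point of $(s,t)$ that is not folded.

By the area formula, for a.e. $y$ the set $\{v\in J:f(v)=y\}$ is finite, and $f'$ exists and is nonzero on it. The absolutely continuous part of the image of Lebesgue measure on $J$ has density $\sum_{f(v)=y}1/|f'(v)|$. The same holds for $f^\dagger$. So, if $f^\dagger(u_y)=y$,

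$$\frac1{g(u_y)}=\sum_{v\in J:f(v)=y}\frac1{|f'(v)|}\qquad\text{for a.e. }y\in(y_0,y_1).$$

At least one term has $f'(v)<0$. For nondecreasing $\psi\ge0$, the area formula now gives

$$\int_Jg\,\psi(g)=\int_{y_0}^{y_1}\psi(g(u_y))\,dy\le\int_J(f')_-\,\psi((f')_-).\tag{6}$$

Taking $\psi(x)=1$, $\psi(x)=x$ and $\psi(x)=1(x>\lambda)$ proves part 1. Also $\int_Jf'\le y_1-y_0=\int_Jg$, so $\int_J|f'|\le3\int_J(f')_-$. Part 2 follows.

In part 3 neither endpoint is folded, so $f(s)=y_0$ and $f(t)=y_1$. Every level is then also crossed upwards, and (6) holds with $(f')_+$ in place of $(f')_-$. Taking $\psi(x)=(1-\mu/x)_+$ gives $\int_J(g-\mu)_+\le\int_J(f'-\mu)_+$. Since $\int_Jg=\int_Jf'$, part 3 follows. ∎

### A.3 Sums of independent updates

**Lemma A3.** *The series $S_n$ converges uniformly a.s. For $u\in[0,1]$ and $t,\theta,R>0$,*

$$\mathbb E\sup_{|v-u|\le t}|S_n(v)-S_n(u)|^2\le Ct/n,\tag{7}$$

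$$\mathbb P\big(|S_n(v)-S_n(u)|>\theta\max\{|v-u|,R/n\}\text{ for some }v\big)\le\frac C{\theta^2R}.\tag{8}$$

*Proof.* Take independent pairs $(U_i,W_i)$ with Gaussian copulas of correlation $\rho_i$. A finite partial sum of $S_n$ is the conditional expectation, given the $U_i$, of $\sum\alpha_i\{u-1(W_i\le u)\}$.

For $0\le s\le\min\{1/2,1-u\}$, the process $\{s-1(u<W_i\le u+s)\}/(1-s)$ is a martingale in $s$ with variance at most $2s$. The same holds to the left of $u$. Jensen's and Doob's inequalities bound the left side of (7), for any finite partial sum, by $Ct\sum\alpha_i^2$. Values $t>1/2$ follow by splitting the interval.

The series thus converges in mean square in $C[0,1]$, and a.s. because its terms are independent. This proves (7). For (8), apply (7) and Markov's inequality at $t=2^jR/n$ with threshold $\theta t/2$, and sum over $j\ge0$. ∎

**Lemma A4.** *Let $N\ge1$. Let $B_i$, $i>N$, be independent, each with variance at least $\sigma^2$ and with values in an interval of length $\ell$. Then*

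$$\Big|\mathbb E\exp\Big(\mathrm i\sum_{i>N}\alpha_i(B_i-\mathbb EB_i)\Big)\Big|\le\exp\Big(-\frac{\kappa\sigma^2}{\max\{N,\ell\}}\Big),$$

*where $\kappa$ depends only on $a$. The same holds for the sum over even $i$ or over odd $i$.*

*Proof.* Let $B_i'$ be an independent copy of $B_i$. If $\alpha_i\ell\le1$, then

$$|\mathbb Ee^{\mathrm i\alpha_iB_i}|^2=\mathbb E\cos(\alpha_i(B_i-B_i'))\le1-\tfrac23\alpha_i^2\sigma^2.$$

Multiply over the relevant $i>\max\{N,a\ell\}$. ∎

### A.4 From derivatives to total variation

Under Assumption 2, the set $\mathcal U=\{P^*(y):y\in O\}$ is open and has measure one. On it, $Q^*$ is continuously differentiable with derivative $q^*=1/w$, where $w=p^*\circ Q^*$.

The next lemma is a simple case of a known principle for image measures (Alexandrova et al., 1999).

**Lemma A5.** *Suppose Assumption 2 holds. Let $f_n$ be absolutely continuous, with $f_n\to Q^*$ uniformly and $f_n'\to q^*$ in $L^1$ on every compact interval in $\mathcal U$. Then the law of $f_n$ converges to $P^*$ in total variation.*

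*Proof.* Let $I\subset\mathcal U$ be a finite union of disjoint intervals $[s_j,t_j]$. Then $p^*(f_n)f_n'\to1$ in $L^1(I)$. Uniformly over Borel sets $B$,

$$\int_0^11_B(f_n)\ge\sum_j\int_{f_n(s_j)}^{f_n(t_j)}1_B\,p^*-o(1)\ge P^*(B)-(1-|I|)-o(1).$$

Let $|I|\to1$. ∎

### A.5 A spectrally negative Lévy process

Let $(X_t)_{t\in\mathbb R}$ be the two-sided Lévy process with $X_0=0$ and

$$\mathbb Ee^{\mathrm i\xi(X_{s+t}-X_s)}=\exp\Big(t\int_0^a(e^{-\mathrm i\xi x}-1+\mathrm i\xi x)\frac a{x^2}\,dx\Big),\qquad t>0.\tag{9}$$

It has mean zero, no positive jumps and unbounded variation. Let $\chi_r$ be the uniform density on $[-r,r]$. For $q>0$, set

$$\Gamma_{r,q}=q\int_{\mathbb R}\chi_r(qt+X_t)\,dt.$$

The following is a form of the classical exponential law for total local time.

**Lemma A6.** *For every $q>0$, we have $\mathbb E(1-1/\Gamma_{r,q})_+\to e^{-1}$ as $r\to0$.*

*Proof.* We use the following published fact. For a spectrally negative Lévy process with unbounded variation and mean $q>0$, the expected total occupation measure has density $g(x)=q^{-1}-W(-x)$. Here the scale function $W$ is continuous and vanishes on $(-\infty,0]$. See Kyprianou (2014, Lemma 8.6 and Corollary 8.9, with the killing rate tending to zero) and Kuznetsov et al. (2012).

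In particular, $g(x)\to1/q$ as $x\to0$. With $x_0=0$, the Markov property gives Kac's moment formula:

$$\mathbb E\Big(q\int_0^\infty\chi_r(qt+X_t)\,dt\Big)^m=m!\,q^m\int\prod_{j=1}^m\chi_r(x_j)g(x_j-x_{j-1})\,dx\ \longrightarrow\ m!.$$

The contributions of $t>0$ and $t<0$ to $\Gamma_{r,q}$ are i.i.d., so $\Gamma_{r,q}$ converges in law to $\mathrm{Gamma}(2,1)$. Finally, $\int_1^\infty(1-1/x)\,xe^{-x}\,dx=e^{-1}$. ∎

## Appendix B Proofs of main results

### B.1 Theorem 1

**Part 1.** Let $E_i=\{v:z_v^2>8\log i\}$, so that $|E_i|\le i^{-4}$. Define the $L^2$-valued variable $T_i=c_{\rho_i}(\cdot,U_i)1(U_i\notin E_i)$. By (3) and symmetry, $\|c_{\rho_i}(\cdot,v)\|_2^2\le h_i^{-1}e^{z_v^2/2}$. Hence

$$\mathbb E\|T_i\|_2^2\le Ch_i^{-1}\sqrt{\log i},\qquad \|1-\mathbb ET_i\|_2=\|K_{\rho_i}1_{E_i}\|_2\le i^{-2}.$$

For $k<2$, we have $\sum\alpha_i^2h_i^{-1}\sqrt{\log i}<\infty$. Martingale convergence in $L^2$ shows that $\sum\alpha_i(\mathbb ET_i-T_i)$ converges a.s., and therefore so does $\sum\alpha_i(1-T_i)$.

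By Borel–Cantelli, the truncation changes only finitely many terms. The differentiated series in (2) thus converges in $L^2$, which with Lemma A3 gives convergence in $H^1$.

We record a bound for later use. By independence and (3), each partial sum of the differentiated series has variance at most $e^{z_u^2/2}\sum_{i>n}\alpha_i^2/h_i$ at $u$. Since $\int_0^1e^{z_u^2/4}du<\infty$ and $S_n(0)=0$, Fatou's lemma gives

$$\mathbb E\|S_n\|_\infty\le\mathbb E\|S_n'\|_1\le C(nh_n)^{-1/2}\qquad(k<2).\tag{10}$$

For the density, write

$$Q_{n\infty}'(u)=A'(u)+S_{n+1}'(u)+\alpha_{n+1}\{1-c_{\rho_{n+1}}(u,U_{n+1})\}.$$

The last term is independent of $S_{n+1}$. It has no atoms, because $c_\rho(u,\cdot)$ takes each value at most twice. By Fubini's theorem, a.s. $Q_{n\infty}'\ne0$ a.e. For a null set $B$, the area formula gives $\int1_B(Q_{n\infty})|Q_{n\infty}'|=0$. Hence $P_{n\infty}(B)=0$.

**Part 2.** Fix $u\in(0,1)$ and a large constant $L$. For large $N$, put $\delta=L/N$ and

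$$\Delta_N=\{S_n(u+\delta)-2S_n(u)+S_n(u-\delta)\}/\delta.$$

For $i>N$ we have $h_i\le\delta/L$, since $k\ge2$. By (4), the second difference of $H_{\rho_i}(\cdot,U_i)$ is within $C\sqrt{\delta/L}$, in $L^2(\mathbb P)$, of

$$1(u<U_i\le u+\delta)-1(u-\delta<U_i\le u).$$

This variable has variance $2\delta$. So the second difference has variance at least $\delta$ if $L$ is large, and it takes values in $[-1,1]$. Lemma A4 gives

$$|\mathbb Ee^{\mathrm i\xi\Delta_N}|\le\exp(-\kappa\xi^2/\max\{L,2|\xi|\}).$$

The $\Delta_N$ therefore have uniformly bounded densities, and Fatou's lemma gives $\mathbb P(\Delta_N\to0)=0$. Thus $S_n$ is a.s. not differentiable at $u$. Fubini's theorem finishes the proof, since $A$ is differentiable a.e. ∎

### B.2 Theorem 2

Every $Q_i$ is Lipschitz. Write $q_i$ and $q_i^\dagger$ for the derivatives of $Q_i$ and $Q_i^\dagger$. Let $c_i=c_{\rho_i}(\cdot,V_i)$, which is zero if $V_i\in\{0,1\}$. Then

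$$q_i=q_{i-1}^\dagger+\alpha_i(1-c_i),\qquad (q_i)_-\le\alpha_ic_i.\tag{11}$$

Contraction in the supremum norm and Lemma A2(2) give

$$\|Q_i^\dagger-Q_{i-1}^\dagger\|_\infty\le\alpha_i,\qquad \|q_i^\dagger-q_{i-1}^\dagger\|_1\le6\alpha_i.\tag{12}$$

By Lemma A2(1), $Q_i^\dagger$ rises by at most $\alpha_i$ across a fold of $Q_i$. Consequently,

$$Q_{i-1}^\dagger\text{ rises by at most }3\alpha_i\text{ across any fold of }Q_i.\tag{13}$$

Let $\mathcal F_n=\sigma(Y_{1:n})$ and $G_n=P^*\circ Q_n^\dagger$. For $0<u<1$, we have $V_n<u$ exactly when $Y_n<Q_{n-1}^\dagger(u)$. As $G_{n-1}$ is continuous, it is the conditional distribution function of $V_n$ on $(0,1)$.

#### B.2.1 Local bounds

The first lemma adapts the almost supermartingale argument of Fong and Yiu so that it ignores the tails.

**Lemma B1.** *For each compact interval $I\subset\mathcal U$ there is $\gamma>0$ such that, a.s. for all large $n$,*

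$$\sup_I|Q_n^\dagger-Q^*|\le n^{-\gamma},\qquad q_n^\dagger\le2a\log n\ \text{ a.e. on }I,\tag{14}$$

*and $q_n^\dagger\le C\alpha_n/h_n$ a.e. on the folds of $Q_n$ that meet $I$.*

*Proof.* Choose $[s,t]\subset\mathcal U$ with $I\subset(s,t)$. Take $0<\lambda\le1$ with $\lambda a\le k/4$, and define

$$B(u)=Q^*(\max\{u,s\}),\qquad \Psi(x)=\cosh(\lambda x_+)-1,\qquad L_n=\int_0^t\Psi(Q_n^\dagger-B).$$

Extend $B$ to $(t,1]$ by a constant exceeding $\|Q_n\|_\infty$ and $B(t)$. Lorentz's inequality then gives $L_n\le\int_0^t\Psi(Q_n-B)$.

Since $\|Q_n\|_\infty\le C+a\log n$, both $\Psi'$ and $\Psi''$ are at most $Cn^{k/4}$ at the relevant arguments. Taylor's formula and the first bound in (4) give

$$\mathbb E[L_n\mid\mathcal F_{n-1}]\le L_{n-1}-\alpha_n\int_0^t\Psi'(Q_{n-1}^\dagger-B)\{G_{n-1}(u)-u\}\,du+Cn^{k/4}(\alpha_nh_n+\alpha_n^2).$$

Suppose $x=Q_{n-1}^\dagger(u)-B(u)>0$. The density is bounded below near $Q^*([s,t])$, so

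$$G_{n-1}(u)-u\ge P^*(B(u)+x)-P^*(B(u))\ge\kappa\min\{x,1\}.$$

Also $\Psi(x)/\Psi'(x)=\lambda^{-1}\tanh(\lambda x/2)\le\lambda^{-1}\min\{x,1\}$. Therefore

$$\mathbb E[L_n\mid\mathcal F_{n-1}]\le(1-\kappa/n)L_{n-1}+Cn^{-1-k/4}.$$

For $0<\gamma'<\min\{\kappa,k/4\}$, the sequence $n^{\gamma'}L_n$ is eventually an almost supermartingale, and so is bounded a.s.

If $Q_n^\dagger(u)-Q^*(u)=x>0$ at some $u\in I$, then $L_n\ge\kappa\min\{x,1\}^3$. This holds because $Q_n^\dagger$ is monotone and $Q^*$ is Lipschitz on $[s,t]$. Negative deviations are treated in the same way, using $\int_s^1\Psi(Q^*(\min\{u,t\})-Q_n^\dagger(u))\,du$. This proves the first bound in (14).

Apply that bound on $[s,t]$. By (13), the folds meeting $I$ eventually lie in $[s,t]$. On these folds, Lemma A2(1), (11) and (3) give $q_n^\dagger\le C\alpha_n/h_n$, which tends to zero because $k<2$. Outside the folds, $q_n^\dagger\le q_{n-1}^\dagger+\alpha_n$. Induction gives the second bound in (14). ∎

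#### B.2.2 Regularity at the scale of the bandwidth

**Lemma B2.** *For each compact interval $I\subset\mathcal U$ there is a constant $C_I$ such that the following holds a.s. For every $\eta>0$ there are functions $r_n$, vanishing outside $I$, with*

$$\limsup_n\|q_n^\dagger-r_n\|_{L^1(I)}\le3\eta,\qquad \limsup_n h_n|r_n|_{BV}\le C_I.$$

*Proof.* By Lemma B1, choose $m$ so that for all $i>m$ we have $q_i^\dagger\le\eta$ a.e. on the folds of $Q_i$ meeting $I$. Choose $r_m\ge0$ of bounded variation, vanishing outside $I$, with $\|r_m-q_m^\dagger\|_{L^1(I)}\le\eta$. For $i>m$, define

$$\tilde r_i=\{r_{i-1}+\alpha_i(1-c_i)1_I\}_+,\qquad r_i=\begin{cases}\inf_J\tilde r_i&\text{on each fold }J\text{ of }Q_i,\\ \tilde r_i&\text{elsewhere.}\end{cases}$$

*Variation.* Taking a positive part does not increase variation on $\mathbb R$. Neither does passing from $\tilde r_i$ to $r_i$. To see this, take a finite partition and replace its points in each fold by a single point of that fold where the infimum is nearly attained.

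Unimodality and (3) give $|(1-c_i)1_I|_{BV}\le C/h_i$. Hence

$$|r_n|_{BV}\le|r_m|_{BV}+C\sum_{i\le n}\alpha_i/h_i\le|r_m|_{BV}+C_I/h_n.$$

*The error $(q_i^\dagger-r_i)_+$.* On $I$ outside the folds, $q_i^\dagger-r_i\le q_{i-1}^\dagger-r_{i-1}$ a.e. On $I$ inside the folds, $q_i^\dagger-r_i\le\eta$. Thus $(q_n^\dagger-r_n)_+\le\max\{\eta,(q_m^\dagger-r_m)_+\}$ a.e. on $I$, and its integral is at most $2\eta$.

*The error $(r_i-q_i^\dagger)_+$.* We show that its integral over $I$ does not increase with $i$. The integrand vanishes where $r_i=0$. Outside the folds, where $r_i>0$, it is unchanged from step $i-1$.

There remain the folds $J$ on which $r_i=\mu>0$. Such a fold lies in $I$, and on it $\mu\le\tilde r_i=r_{i-1}+\alpha_i(1-c_i)$. Lemma A2(3) gives

$$\int_J(\mu-q_i^\dagger)_+\le\int_J(\mu-q_i)_+\le\int_J(\tilde r_i-q_i)_+=\int_J(r_{i-1}-q_{i-1}^\dagger)_+.$$

So this error has integral at most $\eta$ for all $i\ge m$. ∎

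#### B.2.3 Almost supermartingale

Fix a compact interval $I\subset\mathcal U$ and a smooth function $0\le\zeta\le1$ supported in its interior. Recall that $w=1/q^*$. Put

$$f_n=(wq_n^\dagger-1)1_I,\qquad \mathcal E_n=\int\zeta^2w(q_n^\dagger)^2,\qquad \mathcal D_n=\langle\zeta f_n,K_{\rho_{n+1}}(\zeta f_n)\rangle\ge0.$$

**Lemma B3.** *Almost surely, $\sup_n\mathcal E_n<\infty$ and $\sum_n\alpha_{n+1}\mathcal D_n<\infty$.*

*Proof.* Let $\Omega_n\in\mathcal F_n$ be the event (14). We work on $\Omega_{n-1}$, for $n$ beyond a deterministic threshold. Write $o^*$ for a term bounded uniformly by $Cn^{-\gamma'}$, with deterministic $C,\gamma'>0$ that may change between occurrences. Powers of $\log n$ are absorbed into $o^*$.

By (13), every fold of $Q_n$ meeting the support of $\zeta$ lies in $I$. Also $\int_Ic_n^2\le C/h_n$ by (3). Lemma A2(1) and (11) give

$$\mathcal E_n\le\int\zeta^2wq_n^2+C\int_I(q_n)_-^2\le\mathcal E_{n-1}+2\alpha_n\int\zeta^2(1+f_{n-1})(1-c_n)+C\frac{\alpha_n^2}{h_n}.\tag{15}$$

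Abbreviate $f=f_{n-1}$, $G=G_{n-1}$ and $K=K_{\rho_n}$. By (14) and Hölder continuity of $p^*$, on $I$ we have

$$|f|\le C\log n,\qquad G(u)=u+o^*,\qquad G'=p^*(Q_{n-1}^\dagger)\,q_{n-1}^\dagger=1+f+o^*.$$

For $u$ in the support of $\zeta$, Lemma A1 gives $\int_{I^c}c_{\rho_n}(u,v)\,dv\le Ch_n$. Thus

$$\mathbb E[c_n(u)\mid\mathcal F_{n-1}]\ge\int_Ic_{\rho_n}(u,v)G'(v)\,dv=1+Kf(u)+o^*.$$

Since $1+f\ge0$, the conditional mean of the last integral in (15) is at most

$$-\int\zeta^2Kf-\int\zeta^2fKf+o^*.$$

For any fixed Lipschitz function $\psi$, Lemma A1 gives $|\psi Kf-K(\psi f)|\le Ch_n\log n$. Taking $\psi=\zeta$ shows that $\int\zeta^2fKf=\mathcal D_{n-1}+o^*$. Taking $\psi=\zeta^2$ and integrating by parts shows that

$$\int\zeta^2Kf=\int\zeta^2(G'-1)+o^*=-\int(\zeta^2)'(u)\{G(u)-u\}\,du+o^*=o^*.$$

We have proved that, on $\Omega_{n-1}$,

$$\mathbb E[\mathcal E_n\mid\mathcal F_{n-1}]\le\mathcal E_{n-1}-2\alpha_n\mathcal D_{n-1}+C\alpha_nn^{-\gamma'}+C\alpha_n^2/h_n.$$

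The last two terms are summable because $k<2$. Apply the almost supermartingale theorem to the process started at a large time $m$ and stopped when $\Omega_n$ first fails. By Lemma B1, a.s. there is an $m$ for which it is never stopped. ∎

#### B.2.4 Conclusion

Work on the probability-one event of the preceding lemmas, and let $\varphi_n=\zeta f_n=\zeta wq_n^\dagger-\zeta$. By Lemma B3, $\|\varphi_n\|_2$ is bounded.

For $0<\eta<1$, take $r_n$ from Lemma B2. Take also a continuously differentiable $\omega$, supported in $I$, with $\|\omega-\zeta w\|_\infty\le\eta$. Since $\int_Iq_n^\dagger$ converges,

$$\limsup_n\|\varphi_n-(\omega r_n-\zeta)\|_1\le C\eta,\qquad \limsup_nh_n|\omega r_n-\zeta|_{BV}\le C,$$

with $C$ independent of $\eta$.

For fixed $0<\theta<1/2$, we have $(1-\rho_{n+1}^{2\theta})^{1/2}/h_n\to\sqrt\theta$. Apply the first bound in (5) and let $\eta\to0$. This gives

$$\limsup_n\|\varphi_n-K_{\rho_{n+1}^\theta}\varphi_n\|_1\le C\sqrt\theta.$$

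The second bound in (5) now yields

$$\|\varphi_n\|_1\le C\sqrt\theta+\mathcal D_n^\theta\,\|\varphi_n\|_2^{1-2\theta}+o(1).$$

Given $\varepsilon>0$, choose $\theta$ with $C\sqrt\theta<\varepsilon/2$. Then $\mathcal D_n$ is bounded away from zero for all large $n$ with $\|\varphi_n\|_1\ge\varepsilon$. By Lemma B3,

$$\sum_n\alpha_{n+1}1(\|\varphi_n\|_1\ge\varepsilon)<\infty.\tag{16}$$

By (12), $\|\varphi_n-\varphi_{n-1}\|_1\le C\alpha_n$, and we know that $\sum\alpha_n=\infty$. So if $\|\varphi_n\|_1\ge2\varepsilon$, the tail of (16) starting at $n$ is at least $\varepsilon/C$. This can happen only finitely often, and hence $\|\varphi_n\|_1\to0$.

Using countably many $I$ and $\zeta$, we conclude that a.s. $q_n^\dagger\to q^*$ in $L^1$ on every compact interval in $\mathcal U$. Lemmas B1 and A5 give $d_{TV}(P_n,P^*)\to0$.

Fix a data sequence for which these conclusions hold. By (10), every subsequence has a further subsequence along which $\|S_n\|_\infty+\|S_n'\|_1\to0$ a.s. Applying Lemma A5 to $Q_n^\dagger+S_n$ proves posterior consistency. ∎

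### B.3 Theorem 3

Write $Q=A+S_n$, $P=P_{n\infty}$ and $\tau=d_{TV}(P,P^*)$. Choose $M\ge1$, depending only on $P^*$, such that $P^*(p^*<1/M)\le1/100$ and such that $P^*(B)\le1/100$ whenever $|B|\le6/M$.

The parameters $R\ge1$, $L\ge R$ and $b\le1/100$ will be chosen in that order. In Steps 1–3, constants depend only on $a$. Put $\delta=L\max\{h_n,1/n\}$, so that $n\delta=L/\varepsilon_n^2$. Take $n$ large enough that $\delta\le1/8$.

**Step 1: sorting moves most levels very little.** Call $u$ *regular* if $y=Q(u)$ satisfies

$$p^*(y)\ge1/M,\qquad P([y-r,y+r])\le Mr\ \text{ for all }r>0.$$

By the maximal inequality and the choice of $M$, the levels that are not regular have measure at most $2/100+\tau$. Call $u$ *calm* if

$$|S_n(u)|\le\sqrt{R/n},\qquad |S_n(v)-S_n(u)|\le\frac{\max\{|v-u|,R/n\}}{4M}\ \text{ for all }v.$$

By Lemma A3, a given $u$ fails to be calm with probability at most $CM^2/R$.

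Let $u$ be regular and calm, and let $v\ge u+R/n$. As $A$ is monotone, $Q$ maps $[u,v]$ to within distance

$$r=A(v)-A(u)+(v-u)/(4M)$$

of $Q(u)$. Regularity gives $v-u\le Mr$. Hence $A(v)-A(u)\ge3(v-u)/(4M)$, and so $Q(v)>Q(u)$. Similarly, $Q(v)<Q(u)$ for $v\le u-R/n$. Therefore

$$|P(Q(u))-u|\le R/n.\tag{17}$$

**Step 2: a small error constrains many increments.** Let $\mathcal G$ be the set of $u\in[1/4,3/4]$ such that both $u$ and $u+\delta$ are regular and calm. For $u\in\mathcal G$, put $J_u=(Q(u),Q(u+\delta)]$. By (17), $|P(J_u)-\delta|\le2R/n$.

Also by (17), $y\in J_u$ forces $u-R/n\le P(y)\le u+\delta+R/n$. So each $y$ belongs to $J_u$ for a set of $u\in\mathcal G$ of measure at most $3\delta$. Fubini's theorem gives

$$\int_{\mathcal G}|P(J_u)-P^*(J_u)|\,du\le6\tau\delta.$$

Thus $|P^*(J_u)-\delta|\le2R/n+60\tau\delta$ on $\mathcal G$, outside a set of measure at most $1/10$.

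Let $\beta=2R/\sqrt L+60b\sqrt L$, and let $E_u$ be the event that

$$|P^*(Q(u+\delta))-P^*(Q(u))-\delta|\le\beta\sqrt{\delta/n},\qquad p^*(Q(u+\delta))\ge1/M,\qquad |S_n(u)|\le\sqrt{R/n}.$$

Suppose $\tau\le b\varepsilon_n$. Consider the $u\in[1/4,3/4]$ for which $E_u$ holds or one of $u,u+\delta$ is not calm. By the above, they have measure at least $1/2-6/100-1/10>1/3$. Taking expectations gives

$$\Pi_n(\tau\le b\varepsilon_n)\le3\sup_{1/4\le u\le3/4}\Pi_n(E_u)+CM^2/R.\tag{18}$$

**Step 3: the constraint is unlikely.** Consider

$$Z_1=\sqrt n\,S_n(u),\qquad Z_2=\sqrt{n/\delta}\,\{S_n(u+\delta)-S_n(u)\}.$$

For $\xi\in\mathbb R^2$, we have $\xi_1Z_1+\xi_2Z_2=-\sum_{i>n}\alpha_i(B_i-\mathbb EB_i)$, where

$$B_i=\sqrt n\,\Big[\xi_1H_{\rho_i}(u,U_i)+\xi_2\delta^{-1/2}\{H_{\rho_i}(u+\delta,U_i)-H_{\rho_i}(u,U_i)\}\Big].$$

Replace each $H_{\rho_i}(x,U_i)$ by $1(U_i\le x)$. The bracket then takes the values $\xi_1$, $\xi_2/\sqrt\delta$ and $0$ on disjoint events of probabilities at least $1/4$, $\delta$ and $1/8$. Its variance is therefore at least $|\xi|^2/32$.

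By (4), the replacement changes the bracket by at most $C|\xi|/\sqrt L$ in $L^2(\mathbb P)$. So $\operatorname{Var}B_i\ge n|\xi|^2/64$ for large $L$. The range of $B_i$ has length at most $2n|\xi|$.

Lemma A4 bounds the characteristic function of $(Z_1,Z_2)$ by $\exp(-\kappa|\xi|^2/\max\{1,|\xi|\})$. The pair therefore has a joint density bounded by $C$.

On $E_u$ we have $|Z_1|\le\sqrt R$. Given $Z_1$, the event confines $Q(u+\delta)$ to a set of $P^*$-mass at most $2\beta\sqrt{\delta/n}$ on which $p^*\ge1/M$. It thus confines $Z_2$ to a set of measure at most $2M\beta$. Inserting this in (18),

$$\Pi_n(\tau\le b\varepsilon_n)\le CM\sqrt R\,\big(2R/\sqrt L+60b\sqrt L\big)+CM^2/R.$$

Choose $R$ large, then $L$ large, then $b$ small. None of these choices depends on $A$. ∎

**Attainment.** Let $k<2$, let $P^*$ be uniform on $[0,1]$, and let $A(u)=u$. Then $Q(0)=0$ and $Q(1)=1$, so $\int1_B(Q)Q'=P^*(B)$ for every Borel set $B$. Hence $\tau\le\|S_n'\|_1$, and (10) gives $\mathbb E\tau\le C\varepsilon_n$. For $k\ge2$, trivially $\tau\le1=\varepsilon_n$.

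### B.4 Theorem 4

Write $Q=A_n+S_n$ and $P=P_{n\infty}$. For $0<r\le1$, let $\bar P_r=P*\chi_{r/n}$, with density $\bar p_r(y)=\frac n{2r}P([y-r/n,y+r/n])$. Put

$$R_{n,r}(u)=\bar p_r(Q(u))/p^*(Q(u))\in[0,\infty].$$

The numerator is positive for a.e. $u$. Since $d_{TV}(\bar P_r,P^*)=\int(1-p^*/\bar p_r)_+\,d\bar P_r$, we have

$$\Big|d_{TV}(P,P^*)-\int_0^1(1-1/R_{n,r}(u))_+\,du\Big|\le2\,d_{TV}(P,\bar P_r).\tag{19}$$

We first find the limit of the integral, and then show that the right side is negligible.

#### B.4.1 The local limit

**Lemma B4.** *For fixed $r$, in probability,*

$$\int_0^1(1-1/R_{n,r}(u))_+\,du\to\int_{\mathcal U}\mathbb E(1-1/\Gamma_{r,q^*(u)})_+\,du.$$

*Proof.* Let $\tau_n$ be the total variation distance from the law of $A_n$ to $P^*$. It suffices to prove convergence along subsequences with $\sum\sqrt{\tau_n}<\infty$.

*The starting function.* Put $G_n=P^*\circ A_n$, so that $|G_n(u)-u|\le\tau_n$. For $u<v$, the law of $A_n$ gives the interval $(A_n(u),A_n(v))$ mass at most $v-u$. Summing over disjoint intervals shows that $G_n-\mathrm{id}$ has positive variation at most $\tau_n$. Hence $|G_n-\mathrm{id}|_{BV}\le4\tau_n$.

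By the maximal inequality and Borel–Cantelli, a.e. $u\in\mathcal U$ satisfies, for all large $n$ in the subsequence,

$$|G_n(v)-G_n(u)-(v-u)|\le\sqrt{\tau_n}\,|v-u|\qquad\text{for all }v.$$

Fix such a $u$. Near $u$ we eventually have $A_n=Q^*\circ G_n$. Thus $A_n(u)\to Q^*(u)$, and

$$n\{A_n(u+t/n)-A_n(u)\}\to q^*(u)t\qquad\text{for every }t.\tag{20}$$

Since $p^*$ is bounded near $Q^*(u)$, we also have $|G_n(v)-G_n(u)|\le C_u|A_n(v)-A_n(u)|$ for all $v$. Therefore, for large $n$,

$$|A_n(v)-A_n(u)|\ge\kappa_u|v-u|\qquad\text{for all }v.\tag{21}$$

*The resampling noise.* Let $S_n^0(v)=\sum_{i>n}\alpha_i\{v-1(U_i\le v)\}$. This is a process with exchangeable increments in the canonical form of Kallenberg (1973). By (4), uniformly in $v$,

$$\mathbb E\{S_n(v)-S_n^0(v)\}^2\le Ch_n/n=o(n^{-2}),$$

because $k>2$. Consider the increments of $nS_n^0$ over finitely many disjoint intervals of lengths $t_j/n$. The logarithm of their joint characteristic function is

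$$\sum_jt_j\,\frac1n\sum_{i>n}\big(e^{-\mathrm i\xi_jn\alpha_i}-1+\mathrm i\xi_jn\alpha_i\big)+O\Big(\sum_{i>n}\alpha_i^2\Big).$$

The inner Riemann sums converge to the integral in (9), by the substitution $x=an/i$.

*Occupation times.* Take two distinct levels $u$ satisfying (20) and (21). The two processes $t\mapsto n\{Q(u+t/n)-Q(u)\}$ converge jointly, in finite-dimensional distributions, to independent processes of the form $q^*(u)t+X_t$. Now

$$\bar p_r(Q(u))=\int\chi_r\big(n\{Q(u+t/n)-Q(u)\}\big)\,dt,$$

where $t$ ranges over $0<u+t/n<1$.

For $t\ne0$, $X_t$ has no atoms. So all mixed moments of these two integrals, restricted to $|t|\le T$, converge by bounded convergence. The restricted integrals are bounded, and hence converge jointly in law. By (21) and (8), for large $T$ the range $|t|>T$ contributes nothing, with probability at least $1-C_u/T$. Finally, $p^*(Q(u))\to1/q^*(u)$ in probability.

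The values of $R_{n,r}$ at the two levels therefore converge in law to independent variables $\Gamma_{r,q^*(u)}$. By bounded convergence, the integral in the lemma has the stated limiting mean, and its variance tends to zero. ∎

#### B.4.2 Removing the smoothing

We use the second-moment method for occupation densities (Geman and Horowitz, 1980), after discarding the levels that fall inside a smoothed jump.

**Lemma B5.** *We have $\lim_{r\to0}\limsup_n\mathbb E\,d_{TV}(P,\bar P_r)=0$.*

*Proof.* **Step 1: reduction to short blocks.** Fix a compact interval $I\subset(0,1)$. Put $\ell_i=i^{-(k+2)/4}$. Then $\sum\ell_i<\infty$, and $\ell_i/h_i$ grows like a positive power of $i$. Let

$$\mathcal G=\{u:|u-U_i|\ge\ell_i\text{ for all }i>n\},$$

so that $\mathbb E|\mathcal G^c|\to0$. Divide $I$, apart from a remainder shorter than $1/n$, into blocks $\Lambda$ of length $1/n$. Let $\mu_\Lambda$ be the image under $nQ$ of $n$ times Lebesgue measure on $\Lambda\cap\mathcal G$. We will prove that

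$$\sup_{0<r'<r}\mathbb E\|\mu_\Lambda*(\chi_{r'}-\chi_r)\|_2^2\to0\quad\text{as }r\to0,\tag{22}$$

uniformly in $\Lambda$ and in large $n$.

This implies the lemma, as follows. The function in (22) is supported on an interval of length at most $n\operatorname{osc}_\Lambda A_n+n\operatorname{osc}_\Lambda S_n+2$. The expected length, averaged over blocks, is bounded. This follows from (7) and the boundedness of $\operatorname{osc}_IA_n$.

By Cauchy–Schwarz, the block average of the expected $L^1$ norms also tends to zero. Letting $r'\to0$, lower semicontinuity and Fatou's lemma give the same conclusion for $\mathbb E\|\mu_\Lambda-\mu_\Lambda*\chi_r\|$. Finally,

$$\|P-\bar P_r\|\le\frac1n\sum_\Lambda\|\mu_\Lambda-\mu_\Lambda*\chi_r\|+2\big(1-|I|+n^{-1}+|\mathcal G^c|\big),$$

and we let $|I|\to1$.

**Step 2: decomposition of an increment.** Fix $u<v$ in one block. Put

$$\delta=v-u,\qquad t=n\delta\le1,\qquad N=\lceil1/\delta\rceil\ge n,\qquad F=\{Q(v)-Q(u)\}/\delta.$$

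In Steps 2 and 3 we condition on $u,v\in\mathcal G$. The $U_i$ remain independent, and each is uniform outside two intervals. Let

$$B_i=H_{\rho_i}(v,U_i)-H_{\rho_i}(u,U_i),\qquad D_i=1(u<U_i<v),\qquad \pi_i=\mathbb ED_i.$$

If $\delta\le2\ell_i$ then $\pi_i=0$, and otherwise $\pi_i=(\delta-2\ell_i)/(1-4\ell_i)$. For large $n$ and all $i>n$, we claim that

$$\delta-2\ell_i\le\pi_i\le\delta,\qquad |B_i-D_i|\le\delta i^{-2}.\tag{23}$$

The first part is immediate. For the second, let $x\in I$ with $|x-U_i|\ge\ell_i$. Then $z_x-\rho_iz_{U_i}$ has the sign of $x-U_i$ and has modulus at least $\rho_i\sqrt{2\pi}\,\ell_i-Ch_i^2\ge\ell_i$. So $c_{\rho_i}(x,U_i)$ and $|H_{\rho_i}(x,U_i)-1(U_i\le x)|$ are uniformly smaller than any power of $1/i$. If $D_i=0$, integrate the first quantity over $[u,v]$. If $D_i=1$, use the second and note that $\delta\ge2\ell_i$.

With $x_i=\alpha_i/\delta$, define

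$$T=\sum_{i>N}x_i(\mathbb EB_i-B_i),\qquad Z=\sum_{n<i\le N}x_iD_i,\qquad \Delta=\sum_{n<i\le N}x_i(D_i-B_i).$$

Then $F=m+T-Z+\Delta$, where

$$m=\frac{A_n(v)-A_n(u)}\delta+\sum_{n<i\le N}\alpha_i+\sum_{i>N}x_i(\delta-\mathbb EB_i)\ge a\log(1/t)-C.$$

The inequality uses (23) and monotonicity of $A_n$. For large $n$ we have $|\Delta|\le1$, and $T$ is independent of $(Z,\Delta)$.

For $i>N$ we have $\ell_i\le\delta^{(k+2)/4}=o(\delta)$, so $\delta/2\le\operatorname{Var}B_i\le2\delta$. Lemma A4 gives

$$|\mathbb Ee^{\mathrm i\xi F}|\le|\mathbb Ee^{\mathrm i\xi T}|\le\exp(-\kappa\xi^2/\max\{1,|\xi|\}).\tag{24}$$

The same bound holds for the even and odd parts of $T$. These parts are independent and centred, with uniformly bounded densities and variances. If their sum is $x$, one of them has modulus at least $|x|/2$. Chebyshev's inequality therefore bounds the density of $T$ by $C/(1+x^2)$.

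**Step 3: short increments are rarely near zero.** We claim that

$$\mathbb P(Z\in[y,y+1])\le C(\delta+y^{-3/2}),\qquad y\ge1.\tag{25}$$

The count $\nu=\sum_{n<i\le N}D_i$ satisfies $\mathbb Ee^\nu\le C$, since $N\delta\le2$. So $\mathbb P(\nu>y^{1/4})\le Cy^{-3/2}$.

If $\nu\le y^{1/4}$ and $Z\ge y$, then some $i$ has $D_i=1$ and $x_i\ge y^{3/4}$. By independence,

$$\mathbb P(D_i=1,\ Z\in[y,y+1])\le\frac{\pi_i}{1-\pi_i}\,\mathbb P(Z+x_i\in[y,y+1]),$$

and the factor in front is at most $2\delta$. Since $x_i-x_{i+1}\ge\delta x_{i+1}^2/a$, a unit interval contains at most $1+a/(\delta y^{3/2})$ of the points $x_i\ge y^{3/4}$. Summing over these $i$ proves (25).

Now let $t\le t_0$, with $t_0$ small enough that $m\ge(a/2)\log(1/t)\ge4$. The density of $F$ at $x$ is at most $C\,\mathbb E\{1+(Z-m+x)^2\}^{-1}$. Suppose $|x|\le m/2$. The event $Z<m/4$ contributes at most $C/m^2$. By (25), the remaining unit intervals contribute at most $C(\delta+m^{-3/2})$ in total. As $\delta\le t$, we conclude that

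$$F\text{ has density at most }C\{\log(1/t)\}^{-3/2}\text{ on }[-\lambda_0,\lambda_0],\qquad \lambda_0=\tfrac a4\log(1/t_0).\tag{26}$$

**Step 4: proof of (22).** Let $\Theta=(\chi_{r'}-\chi_r)*(\chi_{r'}-\chi_r)$. The expectation in (22) equals

$$n^2\iint_{\Lambda^2}\mathbb E\big[\Theta(n\{Q(v)-Q(u)\})\,1(u,v\in\mathcal G)\big]\,du\,dv\ \le\ 2\sup_{u\in\Lambda}\int|\mathbb E\,\Theta(tF)|\,dt.$$

On the right, $t>0$ ranges over $v=u+t/n\in\Lambda$, and the expectation is conditional on $u,v\in\mathcal G$.

For $t\le t_0$, use $|\Theta|\le2\chi_{2r'}+6\chi_{2r}$. For any $s>0$, we always have $\mathbb E\chi_s(tF)\le1/(2s)$. If $s/\lambda_0\le t\le t_0$, then (26) gives the bound $Ct^{-1}\{\log(1/t)\}^{-3/2}$. Therefore

$$\int_{t\le t_0}|\mathbb E\,\Theta(tF)|\,dt\le\frac C{\lambda_0}+C\int_0^{t_0}\frac{dt}{t\{\log(1/t)\}^{3/2}}\le\frac C{\sqrt{\log(1/t_0)}}.$$

For $t>t_0$, use Fourier inversion, the bound $|\hat\Theta(\xi)|\le4r^2\xi^2$, and (24). These give $|\mathbb E\,\Theta(tF)|\le Cr^2/t_0^3$.

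Letting $r\to0$ and then $t_0\to0$ proves (22). ∎

#### B.4.3 Conclusion

By Lemma A6 and bounded convergence, the limit in Lemma B4 tends to $e^{-1}$ as $r\to0$. In (19), let $n\to\infty$ and then $r\to0$. Lemmas B4 and B5 show that $d_{TV}(P_{n\infty},P^*)\to e^{-1}$ in probability. ∎
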